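# Gaussian-Smooth Metric Adjusted Skew Information and i.i.d. Asymmetry Conversion at Non-Vanishing Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth metric adjusted skew information rates bound the coherence cost and the distillable coherence when the error vanishes. We show that a variant of this smoothing gives exact rates at every infidelity $\epsilon<1$, for i.i.d. copies of finite-dimensional states of any rank, provided that every symmetry of the input is a symmetry of the target. For $U(1)$ symmetry, the optimal rate is the infimum, over all metrics, of the skew information of the input divided by a *Gaussian-smooth* skew information of the target. This yields explicit formulas for the coherence cost and the distillable coherence at every $\epsilon$. For any compact Lie group, we express the limiting optimal fidelity at any rate as a maximum over one finite covariance matrix. The main step is a proof that Gaussian channels maximize the worst-case fidelity between multimode Gaussian shift models. We also determine the i.i.d. rate of the original smooth skew information at each fixed smoothing parameter.

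## 1 Introduction

A conservation law restricts which states can be prepared from a given one, and the resource theory of asymmetry [2] makes this restriction quantitative. Among its basic measures are Hansen's metric adjusted skew informations $I^f$ [3], which do not increase under covariant channels [4]. A small perturbation of a many-copy state can change them greatly, so they do not apply directly to conversions with an error.

Yamaguchi and Tajima [1] overcame this by minimizing $I^f$ over an $\epsilon$-ball, taking the rate, and letting $\epsilon\to0$. They proved that the resulting rates $I^f_\pm$ are asymptotic measures and computed them for i.i.d. pure states. From this they deduced the bounds

$$C_{\rm cost}\ \ge\ 4I^f_+\ \ge\ 4I^f_-\ \ge\ C_{\rm dist}\tag{1}$$

on the coherence cost and the distillable coherence.

In finite dimension, the i.i.d. theory with vanishing error is now complete. Marvian [5] found the coherence cost, and Ref. [6] found the pure-state conversion rate for every compact Lie group. Recently, Yamaguchi and Tajima [7] proved that a one-parameter family of quantum Fisher information matrices determines the rate between arbitrary states. Kazi and Marvian [8] obtained the $SU(2)$ qubit case independently.

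These results locate the rate at which errors set in. Above that rate the fidelity need not tend to zero, so the tolerated error changes the rate at leading order. For example, a full-rank state has no distillable coherence at vanishing error [9], but we will see that an asymmetric one of period $2\pi$ has a positive rate at every positive error. Optimal errors are known for particular tasks: cloning of pure states [10], amplification and purification of displaced thermal states and of qubits with unknown direction [11–13], cloning of mixed states [14], and distillation of one qubit clock from many [15]. We know of no general counterpart of Ref. [7] at non-vanishing error.

In this paper we give one. For i.i.d. copies of finite-dimensional states, with the conversion error measured by the infidelity, we prove the following.

1. For $U(1)$, Gaussian-smooth metric adjusted skew informations determine the conversion rate at every error (Theorem 2). For any compact Lie group, a finite-dimensional formula gives the optimal fidelity at every rate (Theorem 3). Both theorems assume the symmetry-subgroup inclusion of Ref. [7], whose rate formula is the case of fidelity one.
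2. For states of period $2\pi$, the bounds (1) are replaced by explicit equalities at every error (Theorem 6). The distillation trade-off in turn determines every $I^f$ (Corollary 8).
3. The $\epsilon$-smooth skew information of Ref. [1] has a rate at each fixed $\epsilon$, given by a single-letter formula (Theorem 5).

The last result also extends the distillation bound in (1) to non-vanishing error for arbitrary sequences, with the best possible constant (Corollary 9).

We use local asymptotic normality [16, 7], the exact convertibility criterion for Gaussian models of Ref. [7], and the estimate-and-convert strategy of Ref. [6]. We include short proofs of these known tools in the forms we need. The new ingredient is Proposition 4, the optimality of Gaussian channels. Its proof uses the holomorphic structure of Husimi functions, a known source of sharp inequalities [17, 18], and Alberti's linearization of the fidelity [19]. A weighted fidelity bound in the Gaussian limit also underlies the cloning converse of Fei and Wang [14].

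Section 2 fixes the framework, and Sec. 3 introduces the new measures and states the main theorems. Section 4 derives the coherence cost and the distillable coherence, and Sec. 5 gives applications. The longer proofs are in the appendices.

## 2 Resource theory of asymmetry

### 2.1 Definition

Let a compact Lie group $G$ act on finite-dimensional input and output systems by continuous unitary representations, with induced channels $\mathcal U_g$ and $\mathcal U'_g$. On several copies it acts by tensor powers. A channel $\mathcal E$ is covariant if $\mathcal E\circ\mathcal U_g=\mathcal U'_g\circ\mathcal E$ for all $g$. We write ${\rm Sym}(\rho)=\{g:\mathcal U_g(\rho)=\rho\}$ and call $\rho$ asymmetric if ${\rm Sym}(\rho)\ne G$. With generators $H_1,\dots,H_d$, we put $\rho_t=e^{-it\cdot H}\rho e^{it\cdot H}$ for $t\in\mathbb R^d$.

For $G=U(1)$ there is one generator $H$, the Hamiltonian, and it has integer eigenvalues. A state has period $2\pi$ when ${\rm Sym}(\rho)$ is trivial.

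We use the trace distance $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The fidelity does not decrease under channels and is concave in each argument. It is uniformly continuous in $D$, independently of the dimension. Define

$$F_{n,n'}(\rho\to\sigma)=\max_{\mathcal E\ {\rm covariant}}F\big(\mathcal E(\rho^{\otimes n}),\sigma^{\otimes n'}\big).\tag{2}$$

A rate $R>0$ is achievable at error $\epsilon\in[0,1)$ if

$$\liminf_{n\to\infty}F_{n,\lceil Rn\rceil}(\rho\to\sigma)\ge1-\epsilon .\tag{3}$$

Let $R_\epsilon(\rho\to\sigma)$ be the supremum of these rates, or zero if there are none.

### 2.2 Metric adjusted skew informations as asymmetry measures

For $\rho=\sum_j\lambda_j|j\rangle\langle j|$ and $|\theta|<1$, define the quantum Fisher information matrix

$$J_\theta(\rho)_{ab}=\sum_{\lambda_j\ne\lambda_k}\frac{2(\lambda_j-\lambda_k)^2}{(1+\theta)\lambda_j+(1-\theta)\lambda_k}\langle j|H_a|k\rangle\langle k|H_b|j\rangle .\tag{4}$$

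Up to reparametrization, this is the family used in Ref. [7].

For a single Hamiltonian, $J_\theta$ is even in $\theta$, and $I^\theta:=\frac{1-\theta^2}{4}J_\theta$ is a metric adjusted skew information. The case $\theta=0$ is the symmetric logarithmic derivative (SLD) skew information $I^{\rm SLD}$. By Hansen's integral representation [3], each regular standard monotone function $f$ has a probability measure $\nu_f$ on $[0,1)$ such that

$$I^f=\int I^\theta\,\nu_f(d\theta).\tag{5}$$

Every finitely supported probability measure arises in this way. Below, $f$ always denotes a regular standard monotone function.

In arbitrary dimension we use (5) together with

$$J_\theta[\tau,\dot\tau]=\sup_{X\ {\rm bounded}}\Big\{2{\rm Re}\,{\rm Tr}\,\dot\tau X-\tfrac{1+\theta}2{\rm Tr}\,\tau X^\dagger X-\tfrac{1-\theta}2{\rm Tr}\,\tau XX^\dagger\Big\}.\tag{6}$$

Here $\dot\tau$ is the trace-norm derivative of $\tau_t$ at zero, and we set $J_\theta=\infty$ if this derivative does not exist. Optimizing the entries of $X$ in an eigenbasis recovers (4). The functional (6) is subadditive and positively homogeneous in the pair $(\tau,\dot\tau)$. By the Schwarz inequality, it does not increase when a channel is applied to both entries.

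Ref. [1] defines, for a state $\rho$ and for a sequence $\widehat\rho=\{\rho_n\}$ with Hamiltonians $\widehat H=\{H_n\}$,

$$I^f_\epsilon(\rho,H)=\inf_{D(\tau,\rho)\le\epsilon}I^f(\tau,H),\qquad I^f_-(\widehat\rho,\widehat H)=\lim_{\epsilon\to0}\liminf_{n\to\infty}\frac1nI^f_\epsilon(\rho_n,H_n).$$

The rate $I_+^f$ uses $\limsup$ instead. We write $\bar I^f_\epsilon$ for the infimum over the fidelity ball $\{\tau:F(\tau,\rho)\ge1-\epsilon\}$. We omit the Hamiltonian when it is clear.

### 2.3 Gaussian limit of i.i.d. states

We recall standard facts about bosonic systems [20]. The quadratures of $m$ modes satisfy $[\hat r_j,\hat r_k]=i\Omega_{jk}$. A covariance matrix is a real symmetric $V$ with $V+i\Omega\ge0$. The Gaussian state $\gamma_{V,x}$ has characteristic function $e^{i\xi\cdot x-\xi^TV\xi/4}$ and is trace-norm continuous in $(V,x)$. We write $\gamma_V=\gamma_{V,0}$, so the vacuum has $V=\mathbb 1$. One has

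$${\rm Tr}\,\gamma_U\gamma_W=\frac{2^m}{\sqrt{\det(U+W)}},\qquad\int\gamma_{W,y}\,dy=(2\pi)^m\mathbb 1 .\tag{7}$$

Measuring $\xi\cdot\hat r$ for a real $\xi\neq0$ gives

$$F(\gamma_U,\gamma_V)\le\frac{2\sqrt s}{1+s},\qquad s=\frac{\xi^TV\xi}{\xi^TU\xi}.\tag{8}$$

For a real matrix $X$, a Gaussian channel with $\gamma_{V,x}\mapsto\gamma_{U,Xx}$ for all $x$ exists exactly when

$$U+i\Omega\ge X(V+i\Omega)X^T.\tag{9}$$

A *Gaussian shift model* $(V,h)$ is a family $\{\gamma_{V,ht}\}_{t\in\mathbb R^d}$, where $h$ is a real $2m\times d$ matrix. Its Fisher information matrices are

$$J_\theta(V,h)=2h^T(V+i\theta\Omega)^{-1}h .\tag{10}$$

For $d=1$ we define $I^\theta(V,h)$ and $I^f(V,h)$ from (10) as in Sec. 2.2. In Williamson coordinates $V=\bigoplus_lv_l\mathbb 1_2$, with $v_l\ge1$, and then

$$J_\theta(V,h)=\sum_l\frac{2v_l|h_l|^2}{v_l^2-\theta^2}\qquad(d=1).\tag{11}$$

In particular, $I^\theta(V,h)$ is non-increasing on $[0,1)$.

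To a finite-dimensional state $\rho$ we associate one mode for each pair $l=(j,k)$ with $\lambda_j>\lambda_k$, and set

$$V_\rho=\bigoplus_l\frac{\lambda_j+\lambda_k}{\lambda_j-\lambda_k}\mathbb 1_2,\qquad(h_\rho t)_l=\sqrt2\binom{{\rm Re}\,\alpha_l}{{\rm Im}\,\alpha_l},\qquad\alpha_l=-i\sqrt{\lambda_j-\lambda_k}\,\langle k|t\cdot H|j\rangle .\tag{12}$$

Substituting into (10) gives $J_\theta(V_\rho,h_\rho)=J_\theta(\rho)$.

**Lemma 1 (local asymptotic normality; cf. [16, 7]).** *For every finite-dimensional $\rho$ and Hermitian $H_1,\dots,H_d$, there are channels $\mathcal T_n,\mathcal S_n$ such that, uniformly for bounded $t$,*

$$\big\|\mathcal T_n(\rho_{t/\sqrt n}^{\otimes n})-\gamma_{V_\rho,h_\rho t}\big\|_1\to0,\qquad\big\|\mathcal S_n(\gamma_{V_\rho,h_\rho t})-\rho_{t/\sqrt n}^{\otimes n}\big\|_1\to0 .$$

A proof is given in Appendix A.

## 3 Gaussian-smooth metric adjusted skew information

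We smooth after passing to the Gaussian limit, and we smooth over Gaussian states only. For a finite-dimensional state $\sigma$ with a Hamiltonian, and $\epsilon\in[0,1)$, define

$$\tilde I^f_\epsilon(\sigma)=\min_{U\in\mathcal B^\epsilon(\sigma)}I^f(U,h_\sigma),\qquad\mathcal B^\epsilon(\sigma)=\{U:F(\gamma_U,\gamma_{V_\sigma})\ge1-\epsilon\}.\tag{13}$$

We call this the *Gaussian-smooth metric adjusted skew information*. The set $\mathcal B^\epsilon(\sigma)$ of covariance matrices is closed, and it is bounded by (8). The minimum therefore exists, and it is positive for asymmetric $\sigma$. At $\epsilon=0$ it equals $I^f(\sigma)$.

Our first main result is that these quantities determine the rate.

**Theorem 2.** *Let $G=U(1)$. Let $\rho,\sigma$ be finite-dimensional states with $\sigma$ asymmetric and ${\rm Sym}(\rho)\subset{\rm Sym}(\sigma)$. For every $\epsilon\in[0,1)$,*

$$R_\epsilon(\rho\to\sigma)=\inf_f\frac{I^f(\rho)}{\tilde I^f_\epsilon(\sigma)}.\tag{14}$$

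It follows from a fidelity formula that holds for every compact Lie group.

**Theorem 3.** *Let $G$ be a compact Lie group. Let $\rho,\sigma$ be finite-dimensional states with $\sigma$ asymmetric and ${\rm Sym}(\rho)\subset{\rm Sym}(\sigma)$. If $n\to\infty$ and $n'/n\to R\in(0,\infty)$, then*

$$F_{n,n'}(\rho\to\sigma)\ \to\ \max_U\big\{F(\gamma_U,\gamma_{V_\sigma}):\ R\,J_\theta(U,h_\sigma)\le J_\theta(\rho)\ \text{ for all }|\theta|<1\big\},\tag{15}$$

*where $U$ ranges over covariance matrices of the same size as $V_\sigma$.*

The limit equals one exactly when $RJ_\theta(\sigma)\le J_\theta(\rho)$ for all $\theta$. This is the rate formula of Ref. [7]. Theorems 2 and 3 are proved in Appendix C.

Monotonicity of $J_\theta$ does not give the converse part of (15). A non-Gaussian state can be closer to the target than any Gaussian state with the same Fisher information; see Sec. 5.2. We must show that a Gaussian input cannot exploit this.

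**Proposition 4.** *Let $(V,h)$ and $(V',h')$ be Gaussian shift models over $\mathbb R^d$, with $h$ injective. Put*

$$\mathcal V=\{U:J_\theta(U,h')\le J_\theta(V,h)\text{ for all }|\theta|<1\},\qquad F_*=\max_{U\in\mathcal V}F(\gamma_U,\gamma_{V'}),\tag{16}$$

*where $U$ ranges over covariance matrices. Suppose that arbitrary channels $\Lambda_n$ satisfy*

$$\liminf_{n\to\infty}F\big(\Lambda_n(\gamma_{V,ht}),\gamma_{V',h't}\big)\ge F_0\quad\text{for every }t\in\mathbb R^d .$$

*Then $F_0\le F_*$. A single Gaussian channel attains $F_*$ for all $t$.*

The proof is in Appendix B. Our next result concerns the unrestricted smoothing of Ref. [1]. Let $\hat H_\rho$ be the linear Hamiltonian that generates the shift $h_\rho t$.

**Theorem 5.** *Let $\rho$ be a finite-dimensional state with any Hamiltonian, and give $\rho^{\otimes n}$ the additive Hamiltonian. For every $f$ and every $\epsilon\in(0,1)$,*

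$$\lim_{n\to\infty}\frac1nI^f_\epsilon(\rho^{\otimes n})=I^f_\epsilon(\gamma_{V_\rho},\hat H_\rho),\tag{17}$$

*and the right-hand side tends to $I^f(\rho)$ as $\epsilon\to0$. The same holds for $\bar I^f_\epsilon$. Moreover, with $Z$ a standard normal variable,*

$$\lim_{n\to\infty}\frac1n\bar I^{\rm SLD}_\epsilon(\rho^{\otimes n})=\kappa(\epsilon)I^{\rm SLD}(\rho),\qquad\kappa(\epsilon)=\max_{a>0}\Big\{\frac{1-\epsilon}{\mathbb E(Z^2+a)^{-1}}-a\Big\}.\tag{18}$$

The proof is in Appendix D. The limit $\epsilon\to0$ was computed for pure states in Ref. [1], and corresponding bounds for mixed states underlie the converse in Ref. [7]. The new content is the value at fixed $\epsilon$.

## 4 Skew informations and the asymptotic conversion theory

### 4.1 Coherence cost and distillable coherence

Let $\phi_{\rm coh}$ be the state $(|0\rangle+|1\rangle)/\sqrt2$ with Hamiltonian $|1\rangle\langle1|$. It has $I^f=1/4$ for every $f$.

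For a sequence $\widehat\rho$, let $C^\epsilon_{\rm cost}$ be the infimum of the $R>0$ for which covariant channels convert $\phi_{\rm coh}^{\otimes\lceil Rn\rceil}$ to $\rho_n$ with $\liminf F\ge1-\epsilon$. Let $C^\epsilon_{\rm dist}$ be the corresponding supremum for the reverse conversion. At $\epsilon=0$ these are the quantities in (1). For i.i.d. copies of an asymmetric state, $C^\epsilon_{\rm dist}(\rho)=R_\epsilon(\rho\to\phi_{\rm coh})$, and Theorem 3 gives $C^\epsilon_{\rm cost}(\rho)=1/R_\epsilon(\phi_{\rm coh}\to\rho)$.

### 4.2 Exact formulas at every error

**Theorem 6.** *Let $G=U(1)$, and let $\rho$ be a finite-dimensional state of period $2\pi$. For every $\epsilon\in[0,1)$,*

$$C^\epsilon_{\rm cost}(\rho)=4\tilde I^{\rm SLD}_\epsilon(\rho)=4c(\epsilon)I^{\rm SLD}(\rho),\qquad c(\epsilon)=\frac{1-\sqrt{\epsilon(2-\epsilon)}}{1+\sqrt{\epsilon(2-\epsilon)}},\tag{19}$$

$$C^\epsilon_{\rm dist}(\rho)=\inf_{0\le\theta<1}\frac{\big(\frac2{1-\epsilon}-\theta\big)^2-1}{1-\theta^2}\ 4I^\theta(\rho).\tag{20}$$

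*The limiting optimal fidelity of distillation at rate $R>0$ is*

$$F_{\rm dist}(R)=\inf_{0\le\theta<1}\frac{2}{\theta+\sqrt{1+R/J_\theta(\rho)}}.\tag{21}$$

For the cost, we place the Gaussian model between a classical model and a pure one. Part (b) below is the Gaussian version of the optimal purification in Ref. [5].

**Lemma 7.** *Let $d=1$, $h\ne0$ and $\mathcal F=J_0(V,h)$.*

*(a) There is a real $\xi$ with $\xi\cdot h=1$ and $\xi^TV\xi/2=1/\mathcal F$.*

*(b) There is a Gaussian channel $\mathcal P$ from one mode that maps the vacuum to $\gamma_V$ and intertwines the shifts $et$ and $ht$, where $e=(\sqrt{\mathcal F/2},0)^T$.*

*Proof.* For (a), take $\xi=V^{-1}h/(h^TV^{-1}h)$.

For (b), let $\hat V=AA^T$, with $A$ symplectic, be the covariance matrix of a Gaussian purification of $\gamma_V$. The vector $\hat h=\hat V(V^{-1}h\oplus0)$ has first block $h$, and $|A^{-1}\hat h|^2=h^TV^{-1}h=\mathcal F/2$. Orthogonal symplectic matrices act transitively on spheres, so we can choose $A$ with $A(e\oplus0)=\hat h$. Let $\mathcal P$ append vacuum modes, apply $A$, and discard the purifying modes. ∎

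*Proof of Theorem 6.* **Cost.** By Theorem 3, a rate $R$ is achievable for $\phi_{\rm coh}\to\rho$ exactly when some $U\in\mathcal B^\epsilon(\rho)$ satisfies $RI^\theta(U,h_\rho)\le1/4$ for all $\theta$. By (11), only $\theta=0$ matters. This proves the first equality in (19).

Write $c=c(\epsilon)$. It is the solution in $(0,1]$ of $2\sqrt c/(1+c)=1-\epsilon$. Apply Lemma 7 to $(V_\rho,h_\rho)$. For $U\in\mathcal B^\epsilon(\rho)$, inequality (8) gives $\xi^TU\xi\le\xi^TV_\rho\xi/c$. By Cauchy–Schwarz,

$$J_0(U,h_\rho)\ge\frac{2}{\xi^TU\xi}\ge c\mathcal F .$$

Conversely, the state with covariance matrix ${\rm diag}(1/c,c)$ has fidelity $1-\epsilon$ with the vacuum, and has $J_0=c\mathcal F$ along $e$. Its image under $\mathcal P$ has a covariance matrix in $\mathcal B^\epsilon(\rho)$ with $J_0\le c\mathcal F$. This proves (19).

**Distillation.** The model of $\phi_{\rm coh}$ is one vacuum mode. After a rotation, its shift vector is $h=(1/\sqrt2,0)^T$, so $J_\theta(U,h)=U_{22}/(\det U-\theta^2)$. Put $b=U_{22}$, $a=\det U/b$ and $J_\theta=J_\theta(\rho)$. The constraints in (15) become

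$$a\ge R/J_\theta+\theta^2/b\qquad(0\le\theta<1).$$

They imply $ab\geq1$, so every solution with $b>0$ gives a covariance matrix ${\rm diag}(a,b)$. Also $\det(U+\mathbb 1)\ge(1+a)(1+b)$, with equality for diagonal $U$. By (7),

$$\frac4{F_{\rm dist}(R)^2}=\inf_{b>0}\ \sup_{0\le\theta<1}\ (1+b)\Big(1+\frac R{J_\theta}+\frac{\theta^2}b\Big).$$

The expression on the right is convex in $b$. By (11), $1/J_\theta$ is a parallel sum of positive affine functions of $u=\theta^2$. It is therefore concave in $u$, and it extends continuously to $u=1$. Sion's minimax theorem [21] lets us exchange the two optimizations. The infimum over $b$ is $(\theta+\sqrt{1+R/J_\theta})^2$, which proves (21). Solving $F_{\rm dist}(R)\ge1-\epsilon$ for $R$ gives (20). ∎

At $\epsilon=0$ the prefactor in (20) is $(3-\theta)/(1+\theta)$. We recover $C_{\rm dist}=4\lim_{\theta\to1}I^\theta$ [7], which involves only one end of the family. At positive error, all interior members appear.

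**Corollary 8.** *Under the assumptions of Theorem 6, for every $\theta\in(0,1)$,*

$$4I^\theta(\rho)=\max_{0\le\epsilon<1}\frac{(1-\theta^2)\,C^\epsilon_{\rm dist}(\rho)}{\big(\frac2{1-\epsilon}-\theta\big)^2-1}.$$

*Hence the function $\epsilon\mapsto C^\epsilon_{\rm dist}(\rho)$ determines $I^f(\rho)$ for every $f$.*

*Proof.* Equation (20) gives "$\ge$". The function $1/J_\theta$ is concave and decreasing in $\theta^2$. Thus $\chi_R(\theta)=\theta+\sqrt{1+R/J_\theta}$ is concave in $\theta$.

Fix $\theta\in(0,1)$. By (11), $\partial_\theta(1/J_\theta)<0$, so $\chi_R'(\theta)$ runs from $1$ to $-\infty$ as $R$ runs from $0$ to $\infty$. Choose $R$ with $\chi'_R(\theta)=0$. Then $\theta$ attains the infimum in (21), and the choice $\epsilon=1-F_{\rm dist}(R)$ gives equality. The last claim follows from (5) and continuity at $\theta=0$. ∎

### 4.3 Arbitrary sequences

Put $\kappa_f(\epsilon)=\lim_n\frac4n\bar I^f_\epsilon(\phi_{\rm coh}^{\otimes n})$. By Theorem 5, this limit exists, tends to one as $\epsilon\to0$, and equals $\kappa(\epsilon)$ for the SLD. It is positive because $\kappa(\epsilon)>0$ and $I^\theta\geq(1-\theta^2)I^{\rm SLD}$.

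**Corollary 9.** *For arbitrary sequences $\widehat\rho,\widehat H$, every $f$ and every $\epsilon\in(0,1)$,*

$$4I^f_-(\widehat\rho,\widehat H)\ge\kappa_f(\epsilon)\,C^\epsilon_{\rm dist}(\widehat\rho,\widehat H).$$

*The constant $\kappa_f(\epsilon)$ cannot be increased.*

*Proof.* Let covariant channels $\mathcal E_n$ achieve a rate $R$ at error $\epsilon$, and let $\epsilon<\epsilon'<1$. For small $\delta$ and large $n$, the channel $\mathcal E_n$ maps the trace-distance $\delta$-ball around $\rho_n$ into the fidelity $\epsilon'$-ball around $\phi_{\rm coh}^{\otimes\lceil Rn\rceil}$. Monotonicity gives $4I^f_-\ge R\kappa_f(\epsilon')$. Now let $\epsilon'\to\epsilon$, using the continuity shown in Appendix D.

For sharpness, let $\rho_n$ attain $\bar I^f_\epsilon(\phi_{\rm coh}^{\otimes n})$ to within one. Then $C^\epsilon_{\rm dist}\ge1$ and $4I^f_-\le\kappa_f(\epsilon)$. ∎

## 5 Applications

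### 5.1 Distillation from full-rank states

Let $\rho$ in Theorem 6 have full rank. Then $P_H=\lim_{\theta\to1}J_\theta(\rho)$ is finite; it is the purity of coherence of Ref. [9]. For small $R$, the function $\chi_R$ increases on all of $[0,1]$. Therefore

$$C^\epsilon_{\rm dist}(\rho)=\frac{4\epsilon}{(1-\epsilon)^2}P_H$$

holds exactly for all sufficiently small $\epsilon$.

For the qubit $\rho=\lambda\phi_{\rm coh}+(1-\lambda)\mathbb 1/2$ with $0<\lambda<1$, we have $1/J_\theta=\lambda^{-2}-\theta^2$. Equation (21) gives the whole trade-off:

$$F_{\rm dist}(R)=\begin{cases}\dfrac{2}{1+\sqrt{1+R(\lambda^{-2}-1)}},&R-R^{-1}\le\lambda^{-2}-1,\\[3ex]\dfrac{2\lambda\sqrt R}{\sqrt{(1+R)(\lambda^2+R)}},&R-R^{-1}\ge\lambda^{-2}-1.\end{cases}$$

For small $R$ the infidelity is $R/(4P_H)+O(R^2)$. This is consistent with the role of $P_H$ in the single-output problem [15].

### 5.2 Necessity of Gaussian smoothing

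Theorem 2 would be false with $\lim_n\frac1n\bar I^f_\epsilon(\sigma^{\otimes n})$ in place of $\tilde I^f_\epsilon(\sigma)$. Since $I^f\le I^{\rm SLD}$, it would then predict the cost $4\kappa(\epsilon)I^{\rm SLD}$, whereas the true cost is $4c(\epsilon)I^{\rm SLD}$. Appendix D shows that

$$\kappa(\epsilon)<c(\epsilon)\qquad(0<\epsilon<1).\tag{22}$$

Thus unrestricted smoothing underestimates the cost at every positive error, for every state in Theorem 6.

## 6 Conclusions

For i.i.d. finite-dimensional states satisfying the symmetry-subgroup inclusion, we determined the limiting optimal conversion fidelity at every rate under any compact Lie group. For $U(1)$, the answer is a ratio of metric adjusted skew informations, with the target smoothed over Gaussian states. This turns the bounds (1) into exact formulas at every infidelity.

We have not determined the optimal trace-distance error, the trade-off when the subgroup inclusion fails, or the exact rates for general non-i.i.d. sequences. For general sequences, Corollary 9 gives the best linear distillation bound in terms of each $I^f_-$.

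## References

[1] K. Yamaguchi and H. Tajima, Smooth metric adjusted skew information rates, Quantum 7, 1012 (2023), arXiv:2211.12522.

[2] G. Gour and R. W. Spekkens, New J. Phys. 10, 033023 (2008).

[3] F. Hansen, Proc. Natl. Acad. Sci. USA 105, 9909 (2008).

[4] C. Zhang et al., Phys. Rev. A 96, 042327 (2017); R. Takagi, Sci. Rep. 9, 14562 (2019).

[5] I. Marvian, Phys. Rev. Lett. 129, 190502 (2022).

[6] K. Yamaguchi, Y. Mitsuhashi, T. Shitara and H. Tajima, Phys. Rev. X 16, 031028 (2026), arXiv:2411.04766.

[7] K. Yamaguchi and H. Tajima, Quantifying symmetry breaking with metric adjusted quantum geometric tensors, arXiv:2609.11926.

[8] S. Kazi and I. Marvian, Optimal linear-rate conversion of unknown mixed qubit states via SWAP tests, arXiv:2609.17311.

[9] I. Marvian, Nat. Commun. 11, 25 (2020).

[10] G. Chiribella and Y. Yang, New J. Phys. 16, 063005 (2014).

[11] M. Guţă and K. Matsumoto, Phys. Rev. A 74, 032305 (2006).

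[12] P. Bowles, M. Guţă and G. Adesso, Phys. Rev. A 84, 022320 (2011).

[13] G. Chiribella and J. Xie, Phys. Rev. Lett. 110, 213602 (2013).

[14] J. Fei and J. Wang, Asymptotically optimal mixed-state cloning, arXiv:2609.35986.

[15] S. Kazi and I. Marvian, Optimal distillation of qubit clocks, arXiv:2510.08493.

[16] J. Kahn and M. Guţă, Commun. Math. Phys. 289, 597 (2009).

[17] E. A. Carlen, J. Funct. Anal. 97, 231 (1991).

[18] F. Nicola and P. Tilli, Invent. Math. 230, 1 (2022).

[19] P. M. Alberti, Lett. Math. Phys. 7, 25 (1983).

[20] A. Serafini, *Quantum Continuous Variables* (CRC Press, 2017).

[21] M. Sion, Pacific J. Math. 8, 171 (1958).

[22] M. Guţă, B. Janssens and J. Kahn, Commun. Math. Phys. 277, 127 (2008).

[23] M. Reed and B. Simon, *Methods of Modern Mathematical Physics*, Vols. I and II, Theorems VIII.21, VIII.25 and X.39.

[24] J. M. Danskin, SIAM J. Appl. Math. 14, 641 (1966).

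[25] K. P. Seshadreesan, L. Lami and M. M. Wilde, J. Math. Phys. 59, 072204 (2018).

[26] K. Fan, Proc. Natl. Acad. Sci. USA 39, 42 (1953).

[27] R. D. Gill and B. Y. Levit, Bernoulli 1, 59 (1995).

[28] P. J. Huber, Ann. Math. Statist. 35, 73 (1964).

## Appendix A: Local asymptotic normality

We prove Lemma 1 by swapping collective excitations with auxiliary modes. Coupling spins to a field for this purpose goes back to Ref. [22]. It suffices to prove convergence along every convergent sequence $t_n\to t$.

**Removing the commuting part.** Write $t_n\cdot H=A_n+A_n'$, where $A_n'$ is the block-diagonal part with respect to the eigenspaces of $\rho$. Then

$$e^{-it_n\cdot H/\sqrt n}=e^{-iA_n/\sqrt n}e^{-iA_n'/\sqrt n}+O(1/n).$$

Dropping $A_n'$ changes one copy by an infidelity $O(n^{-2})$, and hence $n$ copies by $O(1/n)$. We may therefore drop it.

**Collective modes.** Let $\psi\in\mathcal H\otimes\mathcal H$ purify $\rho$. Identify the symmetric subspace of $(\mathcal H\otimes\mathcal H)^{\otimes n}$ with the subspace $\hat N\le n$ of the Fock space over $\psi^\perp$. Under this identification $\psi^{\otimes n}$ is the vacuum. If ${\rm Tr}\,\rho A=0$, the operator $A_{[n]}=n^{-1/2}\sum_iA^{(i)}$ becomes

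$$a^\dagger(A\psi)\sqrt{1-\hat N/n}+\sqrt{1-\hat N/n}\;a(A^\dagger\psi)+n^{-1/2}d\Gamma(\Pi A\Pi).$$

Here $\Pi$ projects onto $\psi^\perp$ and $d\Gamma$ denotes second quantization. Extend this operator by zero for $\hat N>n$.

On finite-particle vectors, $A_{[n]}$ converges to the linear field $A_{[\infty]}=a^\dagger(A\psi)+a(A^\dagger\psi)$. The vacuum expectation of $A_{[\infty]}B_{[\infty]}$ is ${\rm Tr}\,\rho AB$. Hence the limits $b_l$ of

$$b_{l,n}=(|j\rangle\langle k|)_{[n]}/\sqrt{\lambda_j-\lambda_k}$$

are canonical annihilation operators, and their state in the vacuum is $\gamma=\gamma_{V_\rho}$.

**The swap.** Introduce auxiliary modes $c_l$ and put

$$E_n=\exp\Big[\frac\pi2\sum_l(c_l^\dagger b_{l,n}-b_{l,n}^\dagger c_l)\Big],\qquad D_n=\exp\big[-i(A_n)_{[n]}\big].$$

These operators are defined on the physical system and the auxiliary modes, and do not act on the purifying system. Finite-particle vectors are analytic for their generators and for the limiting generators, so they form a common core. Convergence on a common core implies strong convergence of the unitaries and their adjoints [23].

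Thus $D_n\to D_b$, the displacement of the modes $b_l$ by the $\alpha_l$ of (12). Likewise $E_n\to E$, where $Eb_lE^\dagger=c_l$. In particular $ED_b=D_cE$, with $D_c$ the same displacement of the modes $c_l$.

We also have $b_{l,n}\rho^{\otimes n}=(\lambda_k/\lambda_j)\rho^{\otimes n}b_{l,n}$ and $\gamma c_l^\dagger=(\lambda_k/\lambda_j)c_l^\dagger\gamma$, including when $\lambda_k=0$. Hence $E_n$ commutes with $\rho^{\otimes n}\otimes\gamma$. Define

$$\mathcal T_n(\tau)={\rm Tr}_{\rm sys}\,E_n(\tau\otimes\gamma)E_n^\dagger,\qquad\mathcal S_n(\tau)={\rm Tr}_c\,E_n^\dagger(\rho^{\otimes n}\otimes\tau)E_n .$$

Let $\Psi$ be the tensor product of the vacuum with a purification of the auxiliary state $\gamma$. Then $E_nD_n\Psi\to ED_b\Psi$, whose marginal on the modes $c_l$ is $\gamma_{V_\rho,h_\rho t}$. This proves the first claim.

The vectors $E_n^\dagger D_c\Psi$ and $D_nE_n^\dagger\Psi$ have the same limit. Their system marginals are $\mathcal S_n(\gamma_{V_\rho,h_\rho t})$ and $D_n\rho^{\otimes n}D_n^\dagger$, respectively. This proves the second claim. ∎

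## Appendix B: Optimality of Gaussian channels

We use the notation of Proposition 4, with $m$ input modes and $m'$ output modes. Write $U_\theta=U+i\theta\Omega$, and similarly for $V$ and $W$. For positive definite $A,B$,

$$Z^\dagger A^{-1}Z\le B^{-1}\iff ZBZ^\dagger\le A,\tag{23}$$

since both sides say that $\|A^{-1/2}ZB^{1/2}\|\le1$.

### B.1 Reachable covariance matrices

The first lemma is the Gaussian convertibility criterion of Ref. [7], in the form we need.

**Lemma 10.** *A real symmetric $U$ belongs to $\mathcal V$ if and only if (9) holds for some real $X$ with $Xh=h'$.*

*Proof.* Put $Q_\theta=(h^TV_\theta^{-1}h)^{-1}$. By (23), $V_\theta\ge hQ_\theta h^T$, and a covariance matrix $U$ lies in $\mathcal V$ exactly when $U_\theta\ge h'Q_\theta h'^T$ for all $|\theta|<1$.

If $X$ exists, then $U$ is a covariance matrix. Convex combinations of (9) and its complex conjugate give $U_\theta\ge XV_\theta X^T\ge h'Q_\theta h'^T$.

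Conversely, let $U\in\mathcal V$, and let $S>0$ be a Hermitian $2m'\times2m'$ matrix. Bring the real antisymmetric matrix $({\rm Re}\,S)^{-1/2}({\rm Im}\,S)({\rm Re}\,S)^{-1/2}$ to normal form. This gives

$$S=\sum_{l=1}^{m'}\Big(\frac{1+\theta_l}2z_lz_l^\dagger+\frac{1-\theta_l}2\bar z_l\bar z_l^\dagger\Big),\qquad|\theta_l|<1,$$

where the real and imaginary parts of the $z_l$ form a basis of $\mathbb R^{2m'}$. With $u_l=X^Tz_l$,

$${\rm Tr}\,S(XV_1X^T-U_1)=\sum_l\big(u_l^\dagger V_{\theta_l}u_l-z_l^\dagger U_{\theta_l}z_l\big).\tag{24}$$

As $X$ varies subject to $Xh=h'$, the complex vectors $u_l$ vary independently subject to $h^Tu_l=h'^Tz_l$. The minimum of $u_l^\dagger V_{\theta_l}u_l$ is $z_l^\dagger h'Q_{\theta_l}h'^Tz_l$. So the infimum of (24) over $X$ is at most zero.

The infimum of the left-hand side is a finite concave function of $S\geq0$, so the bound extends to singular $S$. The left-hand side is convex in $X$. Sion's theorem, applied over density matrices $S$, gives $\inf_X\lambda_{\max}(XV_1X^T-U_1)\le0$. This infimum is attained, because ${\rm Tr}\,XVX^T\to\infty$ as $\|X\|\to\infty$. ∎

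Thus $\mathcal V$ is nonempty, and each $U\in\mathcal V$ is realized by a Gaussian channel $\gamma_{V,ht}\mapsto\gamma_{U,h't}$. The set $\mathcal V$ is closed and is stable under adding real positive semidefinite matrices. By (8), the maximum defining $F_*$ exists. This proves the last sentence of Proposition 4.

**Lemma 11.** *Let $W$ be real symmetric with $W+i\Omega>0$. For covariance matrices $U',U''$ and $p\in[0,1]$, define $U$ by*

$$(U+W)^{-1}=p(U'+W)^{-1}+(1-p)(U''+W)^{-1}.$$

*Then $U$ is a covariance matrix, and $J_\theta(U,h')\le pJ_\theta(U',h')+(1-p)J_\theta(U'',h')$ for all $|\theta|<1$.*

*Proof.* In terms of $K=(U+W)^{-1}$, the covariance condition is $0<K\le W_{-1}^{-1}$, which is convex. With $A=W_{-\theta}$,

$$U_\theta^{-1}=(K^{-1}-A)^{-1}=A^{-1}(A^{-1}-K)^{-1}A^{-1}-A^{-1}.$$

This is operator convex on $0<K<A^{-1}$. ∎

For such $W$, define

$$\ell(W)=\min_{U\in\mathcal V}\log\det(U+W),\qquad p_W=\max_{U\in\mathcal V}{\rm Tr}\,\gamma_U\gamma_W=2^{m'}e^{-\ell(W)/2}.$$

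The minimizer exists and is locally bounded in $W$, because $\det(U+W)\ge(1+{\rm Tr}\,W^{-1}U)\det W$. It is unique, by Lemma 11 and the strict concavity of $\log\det K$. By Danskin's theorem [24], $\ell$ is therefore differentiable, with gradient $(U+W)^{-1}$ evaluated at the minimizer $U$.

### B.2 Gaussian tests

We next show that no channel outperforms the Gaussian ones on a Gaussian test.

**Lemma 12.** *Suppose that $V+i\Omega>0$ and $W+i\Omega>0$. For each $\eta>0$ there is a probability measure $\mu$ on $\mathbb R^d$ such that every channel $\Lambda$ satisfies*

$$\int\log{\rm Tr}\big[\Lambda(\gamma_{V,ht})\gamma_{W,h't}\big]\,\mu(dt)\le\log p_W+\eta .$$

*Proof.* Put

$$P(x,y)=(2\pi)^{-m'}{\rm Tr}[\Lambda(\gamma_{V,x})\gamma_{W,y}],\qquad M=V_1\oplus W_{-1}>0,\qquad k=\binom h{h'}.$$

The function $P$ is positive and bounded, and $\int P(x,y)\,dy=1$ by (7).

*Step 1: a sub-mean-value inequality.* The map $A_V(u)=e^{u\cdot\hat r}\sqrt{\gamma_V}$ is entire from $\mathbb C^{2m}$ to the Hilbert–Schmidt operators, since Gaussian vectors are entire vectors for the quadratures. Computing the characteristic function by Wick's formula gives

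$$A_V(u)A_V(u)^\dagger=\exp\Big[\tfrac12{\rm Re}(u^TVu)+\tfrac12u^\dagger V_1u\Big]\,\gamma_{V,\,{\rm Re}(V_1u)}.\tag{25}$$

Let $\{E_j\}$ be Kraus operators of $\Lambda$. The family $\big(A_W(\bar w)^\dagger E_jA_V(u)\big)_j$ is a holomorphic function of $(u,w)$ with values in a Hilbert space. The logarithm of its squared norm is therefore plurisubharmonic.

Evaluate this norm by (25), drop the pluriharmonic terms ${\rm Re}(u^TVu)/2$ and ${\rm Re}(w^TWw)/2$, and substitute $z=M\binom uw$. We find that

$$z\mapsto\log P({\rm Re}\,z)+\tfrac12z^\dagger M^{-1}z$$

is plurisubharmonic.

Now let $z$ be a centered, circularly symmetric complex Gaussian vector with $\mathbb Ezz^\dagger=S$. For each real vector $q$, apply the sub-mean-value property on the circles $q+e^{i\varphi}z$ and average over $z$. This gives

$$\log P(q)\le\mathbb E\log P(q+{\rm Re}\,z)+\tfrac12{\rm Tr}\,SM^{-1}.\tag{26}$$

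*Step 2: choice of $S$.* For $\delta\ge0$, consider the concave program

$$\text{maximize }\log\det L_{22}\quad\text{over real symmetric }L\text{ with }0\le L\le M^{-1},\ \ {\rm Tr}\,k^TLk\le\delta .\tag{27}$$

Here $L_{22}$ is the output block. We claim that the value at $\delta=0$ is at most $-\ell(W)$.

Let $L$ be feasible at $\delta=0$ with $K=L_{22}>0$. Put $X=-K^{-1}L_{21}$ and $Z=(-X,\ \mathbb 1)$. From $Lk=0$ we get $Xh=h'$. Positivity of the Schur complement gives $Z^TKZ\le L\le M^{-1}$. By (23),

$$XV_1X^T+W-i\Omega=ZMZ^T\le K^{-1}.$$

So $K^{-1}-W\in\mathcal V$ by Lemma 10, which proves the claim.

By compactness, the value of (27) is at most $-\ell(W)+\eta$ for some $\delta>0$. For this $\delta$, a small multiple of the identity is strictly feasible. Lagrange duality therefore supplies a Hermitian $S\ge0$ and a number $s\ge0$ with

$$\log\det L_{22}+{\rm Tr}\,S(M^{-1}-L)+s(\delta-{\rm Tr}\,k^TLk)\le-\ell(W)+\eta$$

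for all real $L\ge0$ with $L_{22}>0$. Drop the term $s\delta$ and add a small multiple of the identity to $S$. We obtain $S>0$ such that, with $\Sigma={\rm Re}\,S+skk^T$,

$$\log\det L_{22}-{\rm Tr}\,L\Sigma+{\rm Tr}\,SM^{-1}\le-\ell(W)+2\eta\tag{28}$$

for all these $L$. Neither $S$ nor $s$ depends on $\Lambda$.

*Step 3: normalization.* Let $\mu$ be the centered normal law with covariance $(s/2)\mathbb 1$, and draw $t\sim\mu$ independently of $z$. Then $(x,y)=kt+{\rm Re}\,z$ is a centered Gaussian vector with covariance $\Sigma/2>0$. The conditional density of $y$ given $x$ has the form

$$P_0(x,y)=\pi^{-m'}\sqrt{\det L_{22}}\ \exp\Big[-\binom xy^{T}L\binom xy\Big]$$

for some real $L\ge0$ with $L_{22}>0$. Since $P(x,\cdot)$ is a probability density, Gibbs' inequality gives

$$\mathbb E\log P(x,y)\le\mathbb E\log P_0(x,y)=-m'\log\pi+\tfrac12\log\det L_{22}-\tfrac12{\rm Tr}\,L\Sigma .$$

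Combine this with (26) at $q=kt$ and with (28):

$$\int\log P(kt)\,\mu(dt)\le-m'\log\pi-\tfrac12\ell(W)+\eta .$$

Adding $m'\log2\pi$ to both sides proves the lemma. ∎

### B.3 From tests to the fidelity

For a mixed target, the fidelity is not linear in the output state. The next lemma bounds it by a single Gaussian test, with an arbitrarily small loss.

**Lemma 13.** *For each $\eta>0$ there is a covariance matrix $W$ with $W+i\Omega>0$ such that every state $\tau$ satisfies*

$$F(\tau,\gamma_{V'})\le(F_*+\eta)\frac{{\rm Tr}\,\tau\gamma_W}{p_W}+\eta .$$

*Proof.* Replacing $V'$ by $V'+s\mathbb 1$ changes $F(\tau,\gamma_{V'})$ and $F_*$ by amounts that tend to zero with $s$, uniformly in $\tau$. So we may assume $V'+i\Omega>0$.

Fix $\delta\in(0,1)$. On the open set of real symmetric $W>V'$, consider

$$\Phi(W)=2\log\det(W+i\Omega)-(1-\delta)\ell(W)-\log\det(W-V').$$

Fix any $U^{(0)}\in\mathcal V$. There are constants $c_1,c_2>0$ with $W+i\Omega\ge c_1W$ and $U^{(0)}+W\le c_2W$ throughout this set. Hence

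$$\Phi(W)\ge(1+\delta)\log\det W-\log\det(W-V')-{\rm const}.$$

The right-hand side diverges when $\|W\|\to\infty$ and when $W-V'$ approaches a singular matrix. So $\Phi$ has an interior minimum $W$.

Let $U\in\mathcal V$ attain $\ell(W)$, and define $\tilde U$ by $\tilde U+W=(U+W)/(1-\delta)$. Then $\tilde U\ge U$, so $\tilde U\in\mathcal V$. By (7), ${\rm Tr}\,\gamma_{\tilde U}\gamma_W=(1-\delta)^{m'}p_W$. Stationarity of $\Phi$ reads

$$2\,{\rm Re}\,(W+i\Omega)^{-1}=(\tilde U+W)^{-1}+(W-V')^{-1}.\tag{29}$$

Pass to Williamson coordinates for $W$, and put $C=(W^2-\mathbb 1)^{1/2}$. For any covariance matrix $A$, one has [25]

$$\sqrt{\gamma_W}\,\gamma_A\sqrt{\gamma_W}\propto\gamma_{T(A)},\qquad T(A)=W-C(A+W)^{-1}C .$$

This is the Gaussian conditioning formula, applied to the two-mode squeezed purification of $\gamma_W$.

In these coordinates ${\rm Re}\,(W+i\Omega)^{-1}=C^{-1}WC^{-1}$. Equation (29) thus says $T(\tilde U)+W=C(W-V')^{-1}C$, and so $T(T(\tilde U))=V'$. Therefore

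$$\gamma_{V'}=\gamma_W\gamma_{\tilde U}\gamma_W/N$$

for some $N>0$. The Cauchy–Schwarz inequality for the trace norm gives

$$F(\tau,\gamma_{V'})=\frac1N\big\|\sqrt\tau\,\gamma_W\sqrt{\gamma_{\tilde U}}\big\|_1^2\le\frac1N\,{\rm Tr}(\tau\gamma_W)\,{\rm Tr}(\gamma_{\tilde U}\gamma_W),$$

with equality at $\tau=\gamma_{\tilde U}$. It follows that

$$F(\tau,\gamma_{V'})\le F(\gamma_{\tilde U},\gamma_{V'})\frac{{\rm Tr}\,\tau\gamma_W}{{\rm Tr}\,\gamma_{\tilde U}\gamma_W}\le\frac{F_*}{(1-\delta)^{m'}}\,\frac{{\rm Tr}\,\tau\gamma_W}{p_W}.$$

Choosing $\delta$ small completes the proof. ∎

*Proof of Proposition 4.* Replacing $V$ by $V+s\mathbb 1$ can only shrink $\mathcal V$. For small $s$ it lowers the fidelities by arbitrarily little, uniformly in $n$ and $t$. So we may assume $V+i\Omega>0$.

Let $0<\eta<F_0$, and take $W$ from Lemma 13. Apply that lemma to $\Lambda_n(\gamma_{V,ht})$ displaced by $-h't$. For every $t$, this gives

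$$\liminf_n{\rm Tr}\big[\Lambda_n(\gamma_{V,ht})\gamma_{W,h't}\big]\ge q:=p_W\frac{F_0-\eta}{F_*+\eta}.$$

Let $\Lambda_*$ be a Gaussian channel for which this overlap equals $p_W$ for all $t$. Apply Lemma 12 to $(\Lambda_n+\Lambda_*)/2$. The integrands are bounded below by $\log(p_W/2)$, so Fatou's lemma applies. Since the error in Lemma 12 is arbitrary, we get

$$\log\frac{q+p_W}2\le\log p_W .$$

Thus $F_0\le F_*+2\eta$. Let $\eta\to0$. ∎

## Appendix C: Conversion in the i.i.d. regime

*Proof of Theorem 3.* The kernel of $h_\rho$ is the Lie algebra of ${\rm Sym}(\rho)$, and it is contained in the kernel of $h_\sigma$. Restrict $t$ to a complement of this kernel. The constraints in (15) are unchanged, and $h_\rho$ becomes injective. Put

$$(V,h)=(V_\rho,h_\rho),\qquad(V',h')=(V_\sigma,\sqrt R\,h_\sigma).$$

The right-hand side of (15) is then $F_*$. Let $\mathcal T,\mathcal S$ and $\mathcal T',\mathcal S'$ be the channels of Lemma 1 for $\rho$ and $\sigma$.

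*Converse part.* Let $\mathcal E_n$ attain $F_{n,n'}$. By covariance, it converts $\rho_{t/\sqrt n}^{\otimes n}$ to $\sigma_{t/\sqrt n}^{\otimes n'}$ with the same fidelity for every $t$. Lemma 1 and the monotonicity of $F$ show that $\Lambda_n=\mathcal T'_{n'}\circ\mathcal E_n\circ\mathcal S_n$ satisfies

$$F\big(\Lambda_n(\gamma_{V,ht}),\gamma_{V',h't}\big)\ge F_{n,n'}-o(1)$$

for each fixed $t$. Applying Proposition 4 along a subsequence gives $\limsup F_{n,n'}\le F_*$.

*Direct part.* We follow the estimate-and-convert strategy of Ref. [6]. Let $U$ attain $F_*$, and take $X$ from Lemma 10. Fix $\eta\in(0,1)$.

Since $\mathbb 1-i\Omega\ge0$, the matrices $U^{(\eta)}=(U+\eta\mathbb 1)/(1-\eta)$ and $X/\sqrt{1-\eta}$ satisfy (9). So a Gaussian channel $\mathcal G$ maps $\gamma_{V,\sqrt{1-\eta}\,ht}$ to $\gamma_{U^{(\eta)},h't}$. Put $n_2=\lceil(1-\eta)n\rceil$ and $\mathcal A_n=\mathcal S'_{n'}\circ\mathcal G\circ\mathcal T_{n_2}$. Uniformly for bounded $t$,

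$$F\big(\mathcal A_n(\rho_{t/\sqrt n}^{\otimes n_2}),\sigma_{t/\sqrt n}^{\otimes n'}\big)\ge F(\gamma_{U^{(\eta)}},\gamma_{V'})-o(1).\tag{30}$$

Suppose we are given $\mathcal U_g(\rho)^{\otimes n}$ with $g$ unknown. Measure $n-n_2$ copies with a fixed informationally complete measurement. Choose $\hat g$ so that $\mathcal U_{\hat g}(\rho)$ is closest to the resulting linear estimate. By Chebyshev's inequality, with probability at least $1-\eta$,

$$\|\mathcal U_{\hat g^{-1}g}(\rho)-\rho\|_1\le c_\eta/\sqrt n,$$

where $c_\eta$ is independent of $g$ and $n$.

The orbit of $\rho$ is a compact embedded manifold, and $t\mapsto\rho_t$ parametrizes a neighborhood of $\rho$ in it diffeomorphically. On the above event, and for large $n$, we therefore have $\mathcal U_{\hat g^{-1}g}(\rho)=\rho_{t/\sqrt n}$ with $t$ in a fixed bounded set. The subgroup inclusion then gives $\mathcal U'_{\hat g^{-1}g}(\sigma)=\sigma_{t/\sqrt n}$.

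Apply $\mathcal U'_{\hat g}\circ\mathcal A_n\circ\mathcal U_{\hat g^{-1}}$ to the remaining copies. By (30) and concavity, the fidelity with $\mathcal U'_g(\sigma)^{\otimes n'}$ is at least

$$(1-\eta)F(\gamma_{U^{(\eta)}},\gamma_{V'})-o(1),$$

uniformly in $g$. Twirling the whole protocol over $G$ makes it covariant and preserves this bound, again by concavity. Letting $\eta\to0$ gives $\liminf F_{n,n'}\ge F_*$. ∎

*Proof of Theorem 2.* Write $\mathcal B=\mathcal B^\epsilon(\sigma)$. By Theorem 3, $R>0$ is achievable at error $\epsilon$ exactly when

$$\text{some }U\in\mathcal B\text{ satisfies }\ RI^\theta(U,h_\sigma)\le I^\theta(\rho)\ \text{ for all }\theta\in[0,1).\tag{31}$$

By (5), this implies $R\tilde I^f_\epsilon(\sigma)\le I^f(\rho)$ for every $f$. It remains to prove the reverse implication.

We first show that for $U',U''\in\mathcal B$ and $p\in[0,1]$, some $U\in\mathcal B$ satisfies

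$$J_\theta(U,h_\sigma)\le pJ_\theta(U',h_\sigma)+(1-p)J_\theta(U'',h_\sigma)\quad\text{for all }\theta .\tag{32}$$

The covariance matrices satisfying (32) form the set $\mathcal V$ for the input model $(U'\oplus U'',\ \sqrt p\,h_\sigma\oplus\sqrt{1-p}\,h_\sigma)$ and the target $(V_\sigma,h_\sigma)$. Take $W$ from Lemma 13 for this pair. The matrix constructed in Lemma 11 lies in $\mathcal V$. Concavity of $\log\det$ then gives

$$p_W\ge\min\{{\rm Tr}\,\gamma_{U'}\gamma_W,\ {\rm Tr}\,\gamma_{U''}\gamma_W\}.$$

Apply Lemma 13 to whichever of $\gamma_{U'},\gamma_{U''}$ attains this minimum. We obtain $1-\epsilon\le F_*+2\eta$. Since $\eta$ is arbitrary, a maximizer for $F_*$ lies in $\mathcal B$, which proves (32).

For finitely supported probability measures $\nu$ on $[0,1)$, put

$$\Delta(U,\nu)=\int\big[RI^\theta(U,h_\sigma)-I^\theta(\rho)\big]\,\nu(d\theta).$$

This function is affine in $\nu$ and continuous on the compact set $\mathcal B$. By (32), every convex combination of $\Delta(U',\cdot)$ and $\Delta(U'',\cdot)$ dominates some $\Delta(U,\cdot)$ with $U\in\mathcal B$. These are the hypotheses of Fan's minimax theorem [26], so

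$$\min_{U\in\mathcal B}\sup_\nu\Delta(U,\nu)=\sup_\nu\min_{U\in\mathcal B}\Delta(U,\nu).$$

If $R\tilde I^f_\epsilon(\sigma)\le I^f(\rho)$ for every $f$, the right-hand side is at most zero, and (31) follows. ∎

## Appendix D: Smooth skew information at fixed smoothing parameter

*Proof of Theorem 5.* The first two steps apply equally to trace-distance balls and fidelity balls. We write $B^\epsilon$ for either ball and $I^f_\epsilon$ for the corresponding infimum. Both balls are convex.

*Step 1: monotonicity on a time window.* Let $\tau$ and $\omega$ be states of two systems with time translations $\mathcal U_s$ and $\mathcal U'_s$. Suppose that a channel $\Lambda$, not necessarily covariant, maps $B^\epsilon(\tau_s)$ into $B^{\epsilon'}(\omega_s)$ for all $|s|\le T$. We claim that

$$I^f_{\epsilon'}(\omega)\le I^f_\epsilon(\tau)+\frac{\pi^2}{4T^2}.\tag{33}$$

As in the van Trees inequality [27], take the density $w(s)=T^{-1}\cos^2(\pi s/2T)$ on $[-T,T]$. It satisfies $\int w'^2/w=\pi^2/T^2$. For $\zeta\in B^\epsilon(\tau)$ with $I^f(\zeta)<\infty$, define

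$$\zeta^\circ=\int w(s)\,\mathcal U'_{-s}\Lambda(\zeta_s)\,ds\ \in\ B^{\epsilon'}(\omega).$$

Its orbit is $\zeta^\circ_u=\int w(s+u)\,\mathcal U'_{-s}\Lambda(\zeta_{s+u})\,ds$, which is differentiable in trace norm. Subadditivity and monotonicity of (6) give

$$J_\theta(\zeta^\circ)\le\int J_\theta\big[w\zeta_s,\ w'\zeta_s+w\dot\zeta_s\big]\,ds=\frac{\pi^2}{T^2}+J_\theta(\zeta).$$

For the equality, split $X$ in (6) into a multiple of the identity and an operator of mean zero in $\zeta_s$, and use ${\rm Tr}\,\dot\zeta_s=0$. Integrating over $\theta$ as in (5) proves (33).

*Step 2: the limit.* Put $\Gamma(\epsilon)=I^f_\epsilon(\gamma_{V_\rho},\hat H_\rho)$. Divide the Hamiltonian of $\rho^{\otimes n}$ by $\sqrt n$, which divides its skew informations by $n$. For fixed $T$, small $\eta>0$ and large $n$, Lemma 1 lets us apply (33) to both $\mathcal T_n$ and $\mathcal S_n$, with the radius increased by $\eta$. Letting $n\to\infty$ and then $T\to\infty$ gives

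$$\Gamma(\epsilon+\eta)\le\liminf_n\frac1nI^f_\epsilon(\rho^{\otimes n})\le\limsup_n\frac1nI^f_\epsilon(\rho^{\otimes n})\le\Gamma(\epsilon-\eta).$$

The first inequality and the additivity of $I^f$ show that $\Gamma\le I^f(\rho)$. The function $\Gamma$ is convex, because $I^f$, $D$ and $1-F$ are convex in the state. It is therefore continuous on $(0,1)$, and (17) follows.

For the limit $\epsilon\to0$, insert $X=\sum_ju_j\sin(\delta\hat r_j)/\delta$ into (6), with $u$ complex. Then

$${\rm Tr}\,\dot\tau X=\sum_ju_j(h_\rho)_j\,{\rm Tr}\,\tau\cos(\delta\hat r_j),$$

so the expression in (6) is trace-norm continuous in $\tau$. At $\tau=\gamma_{V_\rho}$, its limit as $\delta\to0$ is

$$2\,{\rm Re}(u\cdot h_\rho)-\tfrac12u^\dagger(V_\rho+i\theta\Omega)u .$$

The maximum over $u$ is $J_\theta(\rho)$. Hence $\liminf J_\theta(\tau)\ge J_\theta(\rho)$ as $\tau\to\gamma_{V_\rho}$. Fatou's lemma in (5) gives $\Gamma(\epsilon)\to I^f(\rho)$.

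*Step 3: the SLD with the fidelity ball.* The case $I^{\rm SLD}(\rho)=0$ is trivial. Otherwise, rescale $H$ so that $I^{\rm SLD}(\rho)=1$. Put $\beta(a)=\mathbb E(Z^2+a)^{-1}$.

For the lower bound, take $\xi$ from Lemma 7(a). In the state $\gamma_{V_\rho}$, the observable $\xi\cdot\hat r$ has a normal density $\psi^2$ of variance $1/4$. The Fourier transform $\hat\psi$ then has $|\hat\psi|^2$ equal to the standard normal density.

Let $\tau$ lie in the fidelity ball with $J_0(\tau)<\infty$, and let $p$ be the law of $\xi\cdot\hat r$ in $\tau$. Taking $X=g(\xi\cdot\hat r)$ in (6) gives

$$2\int g'\,dp-\int g^2\,dp\le J_0(\tau)\qquad\text{for all real }g\in C_c^1(\mathbb R).$$

By Huber's variational characterization of the Fisher information [28], $p$ has an absolutely continuous density with $\int p'^2/p\le J_0(\tau)$. Thus $\varphi=\sqrt p$ satisfies $\|\varphi'\|_2^2\le I^{\rm SLD}(\tau)$. Monotonicity of $F$, Plancherel's theorem and Cauchy–Schwarz give, for every $a>0$,

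$$1-\epsilon\le\langle\varphi,\psi\rangle^2\le\int(k^2+a)|\hat\varphi|^2dk\int\frac{|\hat\psi|^2}{k^2+a}dk=\big(\|\varphi'\|_2^2+a\big)\beta(a).\tag{34}$$

Hence $\Gamma(\epsilon)\ge(1-\epsilon)/\beta(a)-a$ for every $a>0$.

For the upper bound, use the one-mode model of Lemma 7(b). Its Hamiltonian $\hat H$ is standard normal in the vacuum. The normalized vector proportional to $(\hat H^2+a)^{-1}|0\rangle$ has fidelity

$$F_a=\beta(a)^2/\mathbb E(Z^2+a)^{-2}$$

with the vacuum. Its skew information is its energy variance, which equals $F_a/\beta(a)-a$.

The function $F_a$ is continuous, tends to zero as $a\to0$, and tends to one as $a\to\infty$. Choose $a$ with $F_a=1-\epsilon$, and apply the covariant channel $\mathcal P$. This gives $\Gamma(\epsilon)\le(1-\epsilon)/\beta(a)-a$ for that $a$. So the maximum in (18) is attained and equals $\Gamma(\epsilon)$. ∎

*Proof of (22).* Let $\varphi^2$ be the centered normal density of variance $1/(4c(\epsilon))$. Then $\langle\varphi,\psi\rangle^2=1-\epsilon$ and $\|\varphi'\|_2^2=c(\epsilon)$. The Gaussian $\hat\varphi$ is not proportional to $\hat\psi/(k^2+a)$, so the Cauchy–Schwarz step in (34) is strict for every $a>0$. Taking the maximizing $a$ in (18) gives $\kappa(\epsilon)<c(\epsilon)$. ∎
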